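# NEARLY OPTIMAL PROVENANCE SETS FOR LINEAR MERGES IN ARBITRARY MODEL POOLS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Model Provenance Set method guarantees coverage when sources are closer to the target than other candidates, and when those candidates are interchangeable on every prompt. Same-family models can violate both conditions. We determine what is possible without them for linear merges of one dominant private model and a fixed number of public sources, each of weight between $\rho$ and $2\rho$. The models may be any linearly independent vectors. Only the choice of parents is random, and it is uniform. Among $M$ candidates, the smallest worst-case size of a set that contains each source with a fixed probability $\beta<1/2$ is
$$\min\Big\{M,\;1+\frac{1}{M\rho^{4}}\Big\},$$
up to a factor $O(\log^2M)$. For $\beta>1/2$, it is linear in $M$. Up to logarithms, screening therefore becomes possible at $\rho=M^{-1/2}$, and polylogarithmic sets become possible at a second threshold, $\rho=M^{-1/4}$. The proof rests on a duality: either a model's descendants can be recognized, or the obstruction to recognizing them exposes sources merged into that model. We also construct sets with any prescribed coverage, whose size is controlled by an observable diagnostic.

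## 1 INTRODUCTION

Language models are often assembled from other models by weight averaging, task arithmetic, or ensembling (Wortsman et al., 2022; Ilharco et al., 2023). An auditor may suspect that a released model contains a small contribution from a public one. The main ingredient is private, and the public candidates share data, architectures, and ancestors. The task is to produce a short list of likely sources.

The Model Provenance Set (MPS) method formulates this task as minimizing set size subject to coverage (Anonymous, 2027; see also Qiu et al., 2026). It uses the candidate pool as its own reference. Its guarantees assume that sources are separated from other candidates in distance, and that those candidates are exchangeable on each prompt. These assumptions matter: the reported single-source coverage falls from 0.95 to 0.27 when all negative candidates come from the target's family. This leaves open whether the pool supplies any provenance information when nothing is known about its structure.

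We show that for linear merges it does, and we determine how much. We allow an adversary to choose all the models, subject only to linear independence. The pool may contain families, near-duplicates, and decoys designed to look like sources.

The answer has an unexpected exponent. Regression can detect a weight $\rho$ against noise of order $M^{-1/2}$, but up to $\rho^{-2}$ decoys can have equally large coefficients. Merging also leaves an effect of order $\rho^2$ on the relations between *other* models. Averaged over $L$ models, this effect is visible when $\rho^2\sqrt{LM}\gtrsim1$. We prove that no pool can hide it for much more than half of the choices of parents.

Our contributions are as follows. The first two concern uniformly chosen parents and the merges in Eq. (1).

1. We construct the **Dual Provenance Set** (DPS). It has size $O\big((1+1/(M\rho^4))\log^2M\big)$ and contains each source with probability at least $1/2-\varepsilon$ (Theorem 3.1).
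2. We prove that this size is optimal up to the logarithmic factor at every positive coverage level below $1/2$. Every level above $1/2$ requires linear size in the worst case (Theorems 4.1 and 4.2).
3. For uniformly chosen sources and an arbitrary additive private component, we give a set that covers all sources with probability $1-\alpha$. It is short when an observable visibility score is bounded below (Theorem 5.1).

## 2 Problem Formulation

We first describe the derivation model (Section 2.1) and then the optimal set size (Section 2.2). Appendix A reviews earlier work.

### 2.1 Merges and their sources

Each model is represented by a vector in $\mathbb R^d$. Examples are aligned weights for weight merging, logits on fixed prompts for logit ensembling, and next-token probabilities for mixtures. There are $n=M+1$ models $f_1,\dots,f_n$.

Fix $k\ge1$, $M\ge2k$ and $0<\rho\le1/(4k)$. The target is
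$$g=\sigma f_J+\sum_{a=1}^k w_af_{I_a},\qquad w_a\in[\rho,2\rho],\quad \sigma\in[1-2k\rho,1].\tag{1}$$
This includes convex merges and additive updates. We call $J$ the *private parent* and $I_1,\dots,I_k$ the *sources*. Together they are the *parents*.

The auditor sees $g$ and the $M$ candidates $(f_l)_{l\ne J}$. It knows $k$ and $\rho$, but not $f_J$ or the fixed weights. To the auditor, $J$ is only a label for the missing model.

**Assumption 2.1** (Random parents). *The vectors $f_1,\dots,f_n$ are fixed and linearly independent. The tuple $(J,I_1,\dots,I_k)$ is uniform among tuples of distinct indices.*

No distribution is imposed on models or prompts, and a source need not be close to the target. By symmetry, our upper bounds also hold for fixed parents when the models are exchangeable and almost surely linearly independent.

### 2.2 The minimax provenance set problem

Let $S_k(M,\rho,\beta)$ be the least integer $S$ for which some randomized rule always returns at most $S$ candidates and satisfies
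$$\Pr(I_a\in\hat{\mathcal M})\ge\beta\qquad(a=1,\dots,k)\tag{2}$$
for every dimension, every collection of models in Assumption 2.1, and all weights in Eq. (1). For $k=1$, Eq. (2) is the coverage requirement of MPS. For general $k$, it guarantees expected recall at least $\beta$.

Below, $C$ denotes constants depending only on $k$.

## 3 METHODOLOGY

DPS converts models into ridge coefficients at several scales (Section 3.1). It derives two tests from the two sides of one zero-sum game (Section 3.2), and returns the union of their selections (Section 3.3).

### 3.1 Ridge fingerprints

For $U\subseteq[n]$, let $F_U$ have rows $(f_u)_{u\in U}$. For $\lambda>0$, put
$$\|y\|_{U,\lambda}^2=y^\top(F_U^\top F_U+\lambda I)^{-1}y,\qquad c_{U,\lambda}(y)=F_U(F_U^\top F_U+\lambda I)^{-1}y .$$
The *leverage* of $u\in U$ is $\ell_u(U,\lambda)=\|f_u\|_{U,\lambda}^2$. Write $\mathrm{df}(U,\lambda)=\sum_{u\in U}\ell_u(U,\lambda)$. We use three standard facts.

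- **(R1)** The map $c_{U,\lambda}$ is linear, and $\|c_{U,\lambda}(y)\|_2\le\|y\|_{U,\lambda}$. For $u\in U$, entry $u$ of $c_{U,\lambda}(f_u)$ is $\ell_u(U,\lambda)\le1$.
- **(R2)** The norm $\|y\|_{U,\lambda}$ decreases as $U$ or $\lambda$ grows. For $u\notin U$, we have $\ell_u(U\cup\{u\},\lambda)=\|f_u\|_{U,\lambda}^2/(1+\|f_u\|_{U,\lambda}^2)$.
- **(R3)** As $\lambda$ goes from $0$ to $\infty$, each leverage decreases continuously from $1$ to $0$. Adding one model raises $\mathrm{df}$ by an amount in $[0,1]$.

Let $K$ be a large integer. Partition $[n]$ uniformly at random into a reference set $R$ of size $m=\lfloor n/K\rfloor$ and $K^3$ labelled *blocks* of fixed, nearly equal sizes. Define $\infty=\lambda_0>\dots>\lambda_K=0$ by $\mathrm{df}(R,\lambda_t)=tm/K$.

Fix at most $k-1$ block labels, and let $O$ be the union of those blocks. A model $u$ in block $B$ is

- *light at level $t$* if $\ell_u(R\cup\{u\},\lambda_t)\le1/2$;
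- *heavy at level $t$* if $\ell_u(R\cup O\cup B,\lambda_t)\ge1/4$.

Light models have small coefficient vectors. Heavy models leave a large coefficient on their own coordinate. Few models fall between these cases.

**Lemma 3.1** (Scale gaps). *Let $\Gamma_t$ be the set of models outside $R$ that are neither heavy at level $t$ nor light at level $t+1$. If $n$ is sufficiently large in terms of $K$ and $k$, then $\mathbb E\max_{0\le t<K}|\Gamma_t|\le Cn/K$.*

### 3.2 Two tests from one game

A *run* is a pair $(t,U)$, where $1\le t<K$ and $U$ is the union of $R$ and between one and $k$ blocks. The number $W$ of runs depends only on $K$ and $k$. With $C_0=C_0(k)$ sufficiently large, set
$$\Delta=\max\Big\{\rho^2,\sqrt{\tfrac{KW}{n}}\Big\},\quad \gamma=\frac{\rho^2}{\Delta},\quad \eta=\frac{\gamma}{1000},\quad \zeta=\frac{\eta}{4\log(2n)},\quad L=\Big\lceil\frac{C_0\log^2(2n)}{\gamma^2}\Big\rceil .$$
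In this subsection, assume $L\le n/(KW)$.

Fix a run and write $c=c_{U,\lambda_t}$. Call $l$ *regular* if $\|c(f_l)\|_2\le1$. Members of $U$ are regular, and so are models that are light at level $t$. Set $x^l=c(f_l)$ for regular $l$, and $x^l=0$ otherwise.

Let $\psi(s)$ be $s/\Delta$ clipped to $[-1,1]$. Given $z\in\mathbb R^U$ and an interval $\Omega$, define matrices with rows $(u,\pm)$, $u\in U$, and columns $l\in[n]$:
$$P_{(u,\pm),l}=\min_{\omega\in\Omega}\big[\pm\psi(x_u^l+\omega z_u)\big],\qquad N_{(u,\pm),l}=\pm\psi(x^l_u),\qquad E_{(u,\pm),l}=\min\Big\{2,\frac{2k\rho|x^l_u|}{\Delta}\Big\}.$$
Columns of $P$ describe simulated descendants of $z$. Columns of $N$ describe unmodified models, and $E$ bounds the disturbance caused by other parents. Put
$$A(z,\Omega)=[\,P,\ -N,\ -(2k+1)E\,].$$

Call a probability vector *flat* if its entries are at most $1/L$. The row player chooses a flat $q$ to maximize $q^\top Ap$. The column player chooses a triple $p=(p^1,p^2,p^3)$ of flat vectors to minimize it.

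Let $\mathrm{hi}(y)$ and $\mathrm{lo}(y)$ be the means of the $L$ largest and $L$ smallest entries of $y$. Fewer than $L$ entries exceed $\mathrm{hi}(y)$, and fewer than $L$ lie below $\mathrm{lo}(y)$. The payoff guaranteed by $q$ is
$$G(q)=\mathrm{lo}(q^\top P)-\mathrm{hi}(q^\top N)-(2k+1)\,\mathrm{hi}(q^\top E).$$
Let $V(v)$ be the value of the game $A(x^v,[\rho,2\rho])$. It does not depend on the choice of parents.

The auditor carries out only the runs with $J\notin U$. It replaces the unavailable $x^J$ by zero in the columns, and hats denote the resulting quantities. Write $H(q)=\sum_rq_r\log q_r$ and $H(p)=\sum_bH(p^b)$.

**Shadow test.** For each candidate $a$, use the game $\hat A(x^a,[\rho,2\rho])$. Let $\hat q$ maximize $\hat G-\zeta H$ over flat vectors. Define
$$Z(q)=\sum_{u\in U}(q_{(u,+)}-q_{(u,-)})\,\psi(c(g)_u)-\mathrm{lo}(q^\top P)+k\,\mathrm{hi}(q^\top E).$$
Select $a$ if $\hat G(\hat q)\ge40\eta$ and $\hat Z(\hat q)\ge-20\eta$.

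**Residual test.** Let $A'=\hat A(c(g),[\rho,4\rho])$. Let $(q',p')$ be the saddle point of $q^\top A'p-\zeta H(q)+\zeta H(p)$. Select $u\in U$ if
$$(A'p')_{(u,+)}>\mathrm{hi}(A'p').$$
This selects fewer than $L$ candidates.

The shadow test succeeds when the source has a large game value. The residual test succeeds when the private parent has a small one.

**Proposition 3.1** (Shadow test). *Fix a run. For each $a$ there is a set $X_a$ of at most $3L$ models, not depending on the parents, such that the following hold whenever $J\notin U$ and all parents are regular.*

*(i) If $a$ is selected, then some parent lies in $X_a$.*

*(ii) If $a$ is a source, $V(a)\ge50\eta$, and no other parent lies in $X_a$, then $a$ is selected.*

**Proposition 3.2** (Residual test). *Fix a run, sources $I_2,\dots,I_k\in U$, and a regular $J\notin U$ with $V(J)<50\eta$. Consider the choices of $I_1\in U$ with $\ell_{I_1}(U,\lambda_t)\ge1/4$. For all but $L+C\rho^{-2}+36\Delta^{-2}$ of them, the residual test selects $I_1$.*

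### 3.3 Provenance set construction

If $L>n/(KW)$, or $n$ is too small for Lemma 3.1, DPS returns the whole pool. Otherwise it applies both tests in every available run, discards each shadow-test list longer than $KWL$, and returns the union of the remaining lists. For fixed $K$ and $k$, this requires $O(M)$ convex programs with $O(M^2)$ data each.

**Theorem 3.1** (Coverage and size in every pool). *For every $k\ge1$ and $\varepsilon>0$, there are constants $K$ and $C_{k,\varepsilon}$ with the following property. Under Eq. (1) and Assumption 2.1, DPS satisfies*
$$|\hat{\mathcal M}|\le C_{k,\varepsilon}\Big(1+\frac1{M\rho^4}\Big)\log^2M,\qquad \Pr(I_a\in\hat{\mathcal M})\ge\frac12-\varepsilon\quad(a=1,\dots,k).$$

**Remark 3.1** (Unknown weight). Suppose $g=(1-w)f_J+wf_{I_1}$, where only $M^{-1/2}\le\rho\le w\le1/2$ is known. Run DPS with parameters $1/4,1/8,\dots$, ending at the first value at most $\rho$. The union has the same coverage and size $O_\varepsilon\big((\log M+1/(M\rho^4))\log^2M\big)$.

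The constant $1/2$ comes from a tournament. For almost every pair of models, the two propositions show that at least one can be traced when merged into the other. The proofs are in Appendix B.1–B.4.

## 4 Lower Bounds

Both bounds hold even if the auditor knows the weights and has unlimited computation.

**Theorem 4.1** (Decoys). *For every $\beta\in(0,1)$ there is $c_\beta>0$ such that, for all $M\ge2k$ and $0<\rho\le1/(4k)$,*
$$S_k(M,\rho,\beta)\ge c_\beta\min\Big\{M,\,1+\frac1{M\rho^4}\Big\}.$$

**Theorem 4.2** (The barrier at one half). *In the same range, $S_k(M,\rho,\beta)\ge(\beta-\tfrac12)(M-k+1)$.*

Together with Theorem 3.1, these give the following picture for fixed $k$ and $\beta$.

| Coverage per source | Weight | $S_k(M,\rho,\beta)$ |
|---|---|---|
| $0<\beta<1/2$ | $\rho\le M^{-1/2}$ | $\Theta(M)$ |
| $0<\beta<1/2$ | $\rho=M^{-a}$, $\ 1/4<a<1/2$ | $M^{4a-1+o(1)}$ |
| $0<\beta<1/2$ | $M^{-1/4}\le\rho\le1/(4k)$ | $O(\log^2M)$ |
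| $1/2<\beta<1$ | $\rho\le1/(4k)$ | $\Theta(M)$ |

## 5 Discussion

**High coverage.** Theorem 4.2 comes from sources that are negligible next to the private parent. An auditor can identify such candidates and decline to exclude them. This restores any desired coverage, in a more general derivation model.

Fix $M\ge2k$ linearly independent candidates, and let
$$g=h+\sum_{a=1}^kw_af_{I_a},\qquad w_a\in[\rho,1].\tag{3}$$
Here $\rho\in(0,1]$, the vector $h$ and the weights are arbitrary but fixed, and the sources are uniformly chosen distinct candidates.

For $s=1,\dots,M-1$, let $c_s$, $\|\cdot\|_s$ and $\ell_{s,i}$ refer to the whole pool at the penalty with $\mathrm{df}=s$. Define
$$T(y)=\operatorname*{avg}_s\frac{c_s(y)}{1+\|y\|_s^2},\qquad \nu_i=\operatorname*{avg}_s\frac{\ell_{s,i}}{1+\|g\|_s^2}.$$
The *visibility* $\nu_i$ is observable. Keep candidate $i$ if, for some $w\in[\rho,1]$, more than $\alpha M/(2k)$ entries of $T(g-wf_i)$ are at most its $i$th entry.

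**Theorem 5.1** (Joint coverage). *Under Eq. (3), this set contains all sources with probability at least $1-\alpha$. For every $\tau\ge\rho^{-1}\sqrt{18k/(\alpha M)}$, it satisfies*
$$|\hat{\mathcal M}|\le\#\{i:\nu_i<\tau\}+\frac{81}{\rho^2\tau^2}.$$

**Pools with family structure.** Suppose the pool's Gram matrix has smallest eigenvalue $1$, and at least half of its eigenvalues are at most $\kappa$. The other eigenvalues, which may represent shared family components, are unrestricted. Suppose also that $g=\sum_ix_if_i+e$ with $\|x\|_2\le2$ and $\|e\|_2^2\le\kappa$.

For $3M/4\le s\le7M/8$, the penalty then lies in $[1/7,\kappa]$. Hence $\ell_{s,i}\ge1/(1+\kappa)$ and $\|g\|_s\le2+\sqrt{7\kappa}$. For $M\ge16$, every visibility is therefore $\Omega(\kappa^{-2})$. The set has size $O(\kappa^4/\rho^2)$ once $\rho$ exceeds a constant multiple of $\kappa^2\sqrt{k/(\alpha M)}$.

## 6 Conclusion

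For the linear merges in Eq. (1) with uniformly chosen parents, the candidate pool provides provenance information without separability or prompt-level exchangeability. We determined the worst-case set size, up to a squared logarithm, at every fixed coverage level other than $1/2$.

**Limitations and further work.** The results do not cover general nonlinear fine-tuning or sources chosen after inspecting the private parent. They concern direct ingredients of a merge, rather than every ancestor of those ingredients. Theorem 3.1 covers each source separately, and its constants are large. We report no experiments. Whether the logarithmic factor is necessary remains open.

## REFERENCES

M. A. B. Adil and S. Aamir. modelDNA: Calibrated lineage verification and merge decomposition from sampled weight fingerprints. arXiv:2607.10617, 2026.

A. El Alaoui and M. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. *NeurIPS*, 2015.

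Anonymous. Provable model provenance set for large language models. Submission to *ICLR*, 2027.

K. Bennett and E. Bredensteiner. Duality and geometry in SVM classifiers. *ICML*, 2000.

O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.

D. Ćevid, P. Bühlmann, and N. Meinshausen. Spectral deconfounding via perturbed sparse linear models. *JMLR*, 2020.

X. Chen and W. Liu. Testing independence with high-dimensional correlated samples. *Annals of Statistics*, 2018.

M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.

C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.

B. Efron. Are a set of microarrays independent of each other? *Annals of Applied Statistics*, 2009.

P. Hoff. Limitations on detecting row covariance in the presence of column covariance. arXiv:1512.09020, 2015.

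G. Ilharco et al. Editing models with task arithmetic. *ICLR*, 2023.

R. Impagliazzo. Hard-core distributions for somewhat hard problems. *FOCS*, 1995.

R. Kuditipudi et al. Blackbox model provenance via palimpsestic membership inference. arXiv:2510.19796, 2025.

P. Moulin. Universal fingerprinting: Capacity and random-coding exponents. arXiv:0801.3837, 2008.

I. Nikolic, T. Baluta, and P. Saxena. Model provenance testing for large language models. *NeurIPS*, 2025.

X. Qiu, H. Zeng, Z. Hou, and H. Wei. Provable model provenance set for large language models. arXiv:2602.00772, 2026.

Y. Seginer. The expected norm of random matrices. *Combinatorics, Probability and Computing*, 2000.

R. Shokri, M. Stronati, C. Song, and V. Shmatikov. Membership inference attacks against machine learning models. *IEEE S&P*, 2017.

G. Tardos. Optimal probabilistic fingerprint codes. *Journal of the ACM*, 2008.

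M. Warmuth, K. Glocer, and S. V. N. Vishwanathan. Entropy regularized LPBoost. *ALT*, 2008.

M. Wortsman et al. Model soups: Averaging weights of multiple fine-tuned models improves accuracy without increasing inference time. *ICML*, 2022.

Y. Wu, S. Zhao, and J. Chen. TokenPrint: A calibrated token-space fingerprint for language-model provenance. arXiv:2608.08139, 2026.

S. Zhu, A. Ahmed, R. Kuditipudi, and P. Liang. Independence tests for language models. *ICML*, 2025.

## A Related work

**Model provenance.** The set-valued objective and the use of the pool as its own reference come from MPS. Nikolic et al. (2025) compare token agreement against control models. Wu et al. (2026) find that background similarity varies substantially across families. Zhu et al. (2025) and Kuditipudi et al. (2025) obtain exact pairwise tests from randomness in initialization and training order. Closest to our derivation model, Adil and Aamir (2026) recover merge weights by constrained least squares. They report difficulties with correlated candidates and missing parents, both of which our setting allows.

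**Tracing and dependent samples.** Fingerprinting codes (Tardos, 2008; Moulin, 2008) and robust tracing attacks (Dwork et al., 2015) allow more general combination rules, but use designed codes or product distributions. Detecting dependence between samples with correlated coordinates was studied in matrix-normal models by Efron (2009), Hoff (2015), and Chen and Liu (2018). The last obtain minimax rates under bounded eigenvalues and sparsity conditions. Theorem 3.1 needs no distribution for the vectors, and its bound is independent of their conditioning.

**Techniques.** We use ridge leverage scores (El Alaoui and Mahoney, 2015) and their behavior under uniform sampling (Cohen et al., 2015). Suppressing dominant directions is related to spectral deconfounding (Ćevid et al., 2020). Simulated descendants resemble shadow models (Shokri et al., 2017). Games over flat distributions underlie hard-core lemmas and soft-margin classification (Impagliazzo, 1995; Bennett and Bredensteiner, 2000). Entropic regularization follows Warmuth et al. (2008), and the leave-one-out argument follows Bousquet and Elisseeff (2002). Theorem 5.1 inverts a classical rank test. The step we believe to be new is using the *failure* to classify a model's descendants as a test for that model's sources.

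## B Proofs

### B.1 Proof of Lemma 3.1

*Proof.* Fix a block $B$. Put $U=R\cup O\cup B$, $b=|U|-m$ and $s_t=tm/K$. For large $n$, we have $(b+1)/m\le C/K^2$. Let $u$ be uniform in $B$, and let $0<t<K$.

By (R3), $\mathrm{df}(R\cup\{u\},\lambda_t)\le s_t+1$. Thus $\ell_u(R\cup\{u\},\lambda_t)$ is at most its value at the penalty where this set has $\mathrm{df}=s_t+1$. That penalty depends only on the set $R\cup\{u\}$, and given this set, $u$ is uniform in it. The same argument applies in the other direction to $U$, since $\mathrm{df}(U,\lambda_t)\ge s_t$. Therefore
$$\mathbb E\,\ell_u(R\cup\{u\},\lambda_t)\le\frac{s_t+1}{m+1},\qquad \mathbb E\,\ell_u(U,\lambda_t)\ge\frac{s_t}{m+b}.$$
The difference between these two leverages is nonnegative by (R2), and has mean at most $(b+1)/m$. It vanishes at $t=K$. By Markov's inequality, the probability that it exceeds $1/8$ at some level is at most $C/K$.

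Every other $u\in B\cap\Gamma_t$ has $\ell_u(U,\lambda_t)<1/4$ and $\ell_u(U,\lambda_{t+1})>3/8$. It therefore belongs to the set $U_t$ of models whose leverage in $U$ rises by more than $1/8$ as $\mathrm{df}(U,\cdot)$ goes from $s_t$ to $s_{t+1}+b$. Summing leverages gives $|U_t|\le8(m/K+b)$.

The sets $U_t$ depend only on $U$. Given $U$, the count $|B\cap U_t|$ is hypergeometric, with mean at most $C|B|/K$ and variance at most $|B|$. Hence
$$\mathbb E\max_t|B\cap\Gamma_t|\le C|B|/K+\sqrt{K|B|}.$$
Summing over blocks proves the lemma for large $n$. □

### B.2 Proof of Proposition 3.1

*Proof.* Let $q$ maximize $G-\zeta H$ in the game $A(x^a,[\rho,2\rho])$, with all columns present. Let $X_a$ consist of the indices $l$ for which
$$(q^\top P)_l<\mathrm{lo}(q^\top P),\quad\text{or}\quad(q^\top N)_l>\mathrm{hi}(q^\top N),\quad\text{or}\quad(q^\top E)_l>\mathrm{hi}(q^\top E).$$
Then $|X_a|\le3L$, and $X_a$ does not depend on the parents.

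*Stability.* Let $y_{-J}$ omit entry $J$ of $y$, and let $y^*$ be the $L$th largest entry of $y_{-J}$. Then
$$\mathrm{hi}(y)=\mathrm{hi}(y_{-J})+(y_J-y^*)_+/L .$$
Order statistics are Lipschitz in the maximum norm, and all matrix entries are bounded by $C$. Consequently $G-\hat G$ and $Z-\hat Z$ are bounded by $C/L$, and are $(C/L)$-Lipschitz in $\ell_1$.

By Pinsker's inequality, $H$ is $1$-strongly convex in $\ell_1$. Adding the optimality inequalities for $q$ and $\hat q$ gives
$$\zeta\|q-\hat q\|_1^2\le(G-\hat G)(q)-(G-\hat G)(\hat q)\le(C/L)\|q-\hat q\|_1 .$$
So $\|q-\hat q\|_1\le C/(L\zeta)$. Since $G$ and $Z$ are $C$-Lipschitz, a sufficiently large $C_0$ ensures
$$|G(q)-\hat G(\hat q)|\le\eta,\qquad|Z(q)-\hat Z(\hat q)|\le\eta.\tag{4}$$

*Part (i).* The parents are regular, so $c(g)=\sigma x^J+\sum_bw_bx^{I_b}$. The numbers $1-\sigma$ and $w_b$ are at most $2k\rho$. Hence, in each row $r=(u,\pm)$,
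$$\pm\psi(c(g)_u)\le N_{r,J}+E_{r,J}+\sum_{b=1}^kE_{r,I_b}.$$
If no parent lies in $X_a$, averaging under $q$ gives $Z(q)\le-G(q)$. By Eq. (4), selection requires $G(q)\ge39\eta$ and $Z(q)\ge-21\eta$. These conditions are incompatible.

*Part (ii).* If $a$ is a source, its weight lies in $[\rho,2\rho]$, so
$$\pm\psi(c(g)_u)\ge P_{r,J}-E_{r,J}-\sum_{b:\,I_b\ne a}E_{r,I_b}.$$
If no other parent lies in $X_a$, then $Z(q)\ge0$. Also $G(q)\ge V(a)-\zeta\log(2n)\ge49\eta$. Eq. (4) shows that $a$ is selected. □

### B.3 Proof of Proposition 3.2

*Proof.* Write $i=I_1$ and
$$z=\sigma x^J+\sum_{b\ge2}w_bx^{I_b},\qquad z'=c(g)=z+w_1x^i .$$
Let $A=\hat A(z,[\rho,4\rho])$, with regularized saddle point $(q,p)$. None of $z,A,q,p$ depends on $i$. The auditor computes $A'$ and $(q',p')$.

*Step 1: both games have small value.* Since $\sigma\in[1/2,1]$, we have $[\sigma\rho,4\sigma\rho]\supseteq[\rho,2\rho]$. Thus $A(\sigma x^J,[\rho,4\rho])$ is entrywise at most $A(x^J,[\rho,2\rho])$, and has value below $50\eta$. Replacing the columns indexed by $J$ changes the value by at most $C/L$.

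Adding $w_bx^{I_b}$ to the first argument changes entries of row $(u,\pm)$ by at most $8\gamma|x^{I_b}_u|$, and only in the block $P$. These row bounds form a vector of Euclidean norm at most $12\gamma$. Flat vectors have norm at most $L^{-1/2}$, so the value changes by at most $12\gamma/\sqrt L$. For large $C_0$, both $A$ and $A'$ therefore have value at most $51\eta$.

The regularizers have total range at most $4\zeta\log(2n)=\eta$. It follows that
$$\mathrm{hi}(Ap)\le52\eta,\qquad\mathrm{hi}(A'p')\le52\eta.\tag{5}$$

*Step 2: the column strategy barely moves.* Let $D=A'-A$ and $d_{(u,\pm)}=8\gamma|x^i_u|$, so that $\|d\|_2\le12\gamma$. Let $\mathcal J$ be the sum of the symmetrized Kullback–Leibler divergences between $q,q'$ and between the three pairs $p^b,p'^b$.

For the regularized payoff $\Phi$ of $A$, saddle-point optimality gives
$$\Phi(q,p')-\Phi(q',p)\ge\zeta\Big[\mathrm{KL}(q'\|q)+\sum_b\mathrm{KL}(p'^b\|p^b)\Big].$$
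Adding the corresponding inequality for $A'$ yields
$$\zeta\mathcal J\le(q'-q)^\top Dp+q^\top D(p-p')\le\|d\|_2\big(\|q'-q\|_2+\|q\|_2\,\|p^1-p'^1\|_1\big).$$
The inequality $(a-b)\log(a/b)\ge(a-b)^2/\max(a,b)$ and flatness give $\|q'-q\|_2^2\le\mathcal J/L$. Pinsker's inequality gives $\|p^b-p'^b\|_1^2\le\mathcal J$. Hence $\sqrt{\mathcal J}\le24\gamma/(\zeta\sqrt L)$. For large $C_0$,
$$\|A'(p'-p)\|_\infty\le C\sqrt{\mathcal J}\le C\log(2n)/\sqrt L\le\eta.\tag{6}$$

*Step 3: most coordinates are typical.* Call $i$ typical if
$$(Ap)_{(i,-)}\le52\eta,\qquad|z_i|\le\frac{\rho}{320},\qquad\sum_lp^3_l|x^l_i|\le\frac{\rho}{320k^2},\qquad\sum_lp^1_l\mathbf 1\{|x^l_i|>\Delta/2\}\le\frac19 .$$
By Eq. (5), the first condition fails for fewer than $L$ indices. The next two fail for at most $C\rho^{-2}$ indices, because $\|z\|_2\le2$ and $\|x^l\|_2\le1$. Each $x^l$ has at most $4/\Delta^2$ entries exceeding $\Delta/2$ in magnitude, so the last condition fails for at most $36/\Delta^2$ indices.

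*Step 4: a typical source is selected.* The contributions of $N$ cancel in the sum
$$(A'p)_{(i,+)}+(Ap)_{(i,-)}=\sum_lp^1_l\Big[\min_\omega\psi(x^l_i+\omega z'_i)-\max_\omega\psi(x^l_i+\omega z_i)\Big]-2(2k+1)\sum_lp^3_lE_{(i,+),l}.$$
By (R1), $x^i_i=\ell_i(U,\lambda_t)\ge1/4$. For typical $i$ and $\omega\in[\rho,4\rho]$, it follows that
$$\omega z'_i\ge19\rho^2/80,\qquad\omega z_i\le\rho^2/80.$$
Each bracket is therefore nonnegative. Since $\rho^2\le\Delta$, it is at least $18\gamma/80$ whenever $|x^l_i|\le\Delta/2$. The first sum is thus at least $\gamma/5$. The subtracted term is at most $12\gamma/320$. The right side is consequently at least $160\eta$.

Using typicality and Eqs. (5) and (6), we conclude that
$$(A'p')_{(i,+)}\ge160\eta-52\eta-\eta>\mathrm{hi}(A'p').\qquad\square$$

### B.4 Proof of Theorem 3.1

*Proof.* We have $\gamma^{-2}=\max\{1,KW/(n\rho^4)\}$. If DPS returns the whole pool, its size is at most $KWL$ or a constant, and the theorem follows. Otherwise its size is at most $W(KW+1)L$, as required. In this case
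$$L,\ \Delta^{-2},\ \rho^{-2}\ \le\ n/(KW),\tag{7}$$
where the last bound follows from $\rho^{-4}=\gamma^{-2}\Delta^{-2}\le L\Delta^{-2}$. It remains to prove coverage, and by symmetry it suffices to treat $I_1$.

Let $O$ be the union of the blocks meeting $\{I_2,\dots,I_k\}$. The labels of these blocks are independent of the partition, so Lemma 3.1 applies. Write $U_B=R\cup O\cup B$.

*The tournament.* Call $v\notin R$ *marked at level $t$* if it is light there and $V(v)\ge50\eta$ in the run $(t,U_B)$ for some block $B$. Let $t(v)$ be the largest $t\in\{0,\dots,K-1\}$ such that $v$ is light and unmarked at all levels $1,\dots,t$.

The sets of light models are nested. We can therefore name any two models outside $R$ as $u,v$, so that $v$ is light whenever $u$ is. Put $t=t(v)$. Unless $u\in\Gamma_t$, one of the following cases holds.

- **(A)** Model $u$ is heavy at level $t$. Then $t\ge1$, and $v$ is light and unmarked there. Call the ordered pair $(I_1,J)=(u,v)$ favorable.
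- **(B)** Model $u$ is light at level $t+1$. Then $t+1<K$, and $v$ is also light there. By maximality of $t$, it is marked there. Call $(I_1,J)=(v,u)$ favorable.

At most $n\max_t|\Gamma_t|$ unordered pairs fall in neither case, and at most $kn$ meet the other sources. Given the partition and the other sources, $(I_1,J)$ is uniform among ordered pairs avoiding those sources. Therefore
$$\Pr(\text{favorable})\ge\frac{\binom{n-m}{2}-n\,\mathbb E\max_t|\Gamma_t|-kn}{n^2}\ge\frac12-\frac CK .$$

In case (A), use the run $(t(J),U_B)$, where $B$ contains $I_1$. In case (B), use $(t(I_1)+1,U_B)$, where $B$ is the first block witnessing that $I_1$ is marked. The chosen run is available unless $J$ lies in $R$ or in one of at most $k+1$ blocks determined by the partition and the sources. This has probability at most $C/K$.

*Failure in case (A).* Proposition 3.2 applies. Condition on the partition, $J$ and the other sources, and sum its exceptional counts over the runs. By Eq. (7), $I_1$ is exceptional with probability at most $C/K$.

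*Failure in case (B).* All parents are regular: $I_1$ and $J$ are light, and the other sources lie in $U_B$. By Proposition 3.1(ii), $I_1$ is selected unless another parent lies in $X_{I_1}$. Conditioning on the partition and $I_1$, and summing over the runs, bounds this probability by $3kWL/(n-1)\le C/K$.

It remains to check that the list is not discarded. Fix the partition and a run. Each $X_a$ contains a parent with probability at most $3(k+1)L/n$. By Proposition 3.1(i),
$$\mathbb E\big[\,|\text{shadow list}|\cdot\mathbf 1\{J\notin U,\ \text{all parents regular}\}\big]\le3(k+1)L .$$
By Markov's inequality and a union bound over runs, some such list exceeds $KWL$ with probability at most $C/K$.

Altogether, $\Pr(I_1\in\hat{\mathcal M})\ge1/2-C/K$. Choose $K\ge C/\varepsilon$. □

### B.5 Proof of Theorem 4.1

We use Seginer's (2000) theorem: a matrix with i.i.d. centered entries has expected operator norm at most an absolute constant times the sum of its expected largest row norm and expected largest column norm. Constants in this proof are absolute.

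*Proof.* Take $\sigma=1$ and all $w_a=\rho$. Reveal $I_2,\dots,I_k$ and subtract their contributions. Write $i=I_1$ and $j=J$. Suppose a rule of size $S$ satisfies Eq. (2). Clearly $S\ge1$.

For a small $c=c(\beta)$, let $p=c\min\{1,(n\rho^2)^{-2}\}$. It suffices to prove $S\ge\beta np/4$. We may assume $np\ge1$, which gives $\rho^4\le c/n$.

*The pool.* Let $Y$ be an $n\times n$ matrix of independent Bernoulli$(p)$ entries, and put $\bar Y=Y-\mathbb EY$. Let $Z$ be an independent $n\times n$ standard Gaussian matrix. The models are the rows of $QZ$, where $Q=I+\rho\bar Y$.

Seginer's theorem and binomial tail bounds give $\mathbb E\|\bar Y\|\le C(\sqrt{np}+\sqrt{\log n})$. We have $\rho\sqrt{np}\le\sqrt c$ and $\rho\sqrt{\log n}\le c^{1/4}$. Thus the event $\mathcal G=\{\rho\|\bar Y\|\le1/4\}$ fails with probability at most $Cc^{1/4}$. On $\mathcal G$, the models are almost surely linearly independent.

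With the target placed in row $j$, the auditor observes $(I+\rho e_je_i^\top)QZ$.

*An ambiguous experiment.* Obtain $Y'$ by setting $Y_{ji}=1$, and put $Q'=I+\rho(Y'-\mathbb EY)$. Suppose the auditor instead observes $Q'Z$.

Given $Y'$, $j$ and the other sources, $i$ is uniform among the eligible indices $l$ with $Y'_{jl}=1$. Their number is distributed as $1+\mathrm{Bin}(n-k-1,p)$. The success probability in this experiment is therefore at most
$$S\,\mathbb E\frac1{1+\mathrm{Bin}(n-k-1,p)}\le\frac{S}{(n-k)p}.$$

*Comparison.* On $\mathcal G\cap\{Y_{ji}=0\}$, we have $\|Q'-I\|\le1/2$ and
$$(I+\rho e_je_i^\top)Q=Q'+\rho^2e_je_i^\top\bar Y=Q'(I+D),\qquad D=\rho^2Q'^{-1}e_je_i^\top\bar Y .$$
The matrix $D$ has rank at most one, and $|\operatorname{tr}D|\le\|D\|_F\le2\rho^2\|e_i^\top\bar Y\|_2\le1/8$. Given $Y$ and the parents, the divergence of the actual observation from the alternative is
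$$n\Big[\tfrac12\|D\|_F^2+\operatorname{tr}D-\log(1+\operatorname{tr}D)\Big]\le\tfrac32n\|D\|_F^2\le6n\rho^4\|e_i^\top\bar Y\|_2^2 .$$
Since $\mathbb E\|e_i^\top\bar Y\|_2^2\le np$, Pinsker's inequality bounds the expected total variation on this event by $n\rho^2\sqrt{3p}\le\sqrt{3c}$.

Combining the bounds gives
$$\beta\le Cc^{1/4}+p+\sqrt{3c}+\frac{S}{(n-k)p}.$$
Choose $c$ so that the first three terms sum to at most $\beta/2$. Since $n-k\ge n/2$, we obtain $S\ge\beta np/4$. □

### B.6 Proof of Theorem 4.2

*Proof.* Choose the weights and reveal the other sources as in B.5. Let $f_l=\kappa^lZ_l$, where $\kappa>1$ and the $Z_l$ are independent standard Gaussian vectors in $\mathbb R^n$. These models are almost surely linearly independent.

Given the parents and the candidates, the target has law $N(\rho\kappa^iZ_i,\kappa^{2j}I)$. If $i<j$, its total variation distance from $N(0,\kappa^{2j}I)$ is at most $\|Z_i\|_2/\kappa$.

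If the target is drawn from the latter law instead, $i$ remains uniform among $n-k$ indices given the observations. A set of size $S$ then contains it with probability at most $S/(n-k)$. Since $\Pr(i>j)=1/2$,
$$\beta\le\frac12+\frac{S}{n-k}+\frac{\sqrt n}{\kappa}.$$
Let $\kappa\to\infty$. □

### B.7 Proof of Theorem 5.1

*Proof.* Condition on all sources except $I_a$. The residual $y=g-w_af_{I_a}$ is then fixed, and $I_a$ is uniform among at least $M/2$ candidates. At most $\alpha M/(2k)$ indices $i$ satisfy
$$\#\{l:T_l(y)\le T_i(y)\}\le\alpha M/(2k).$$
So $I_a$ is excluded with probability at most $\alpha/k$. A union bound proves coverage.

By (R1), $\|T(y)\|_2\le1/2$ for every $y$. If $i$ is kept using weight $w$, the rank condition therefore forces
$$T_i(g-wf_i)\ge-\sqrt{k/(2\alpha M)}\ge-\rho\tau/6 .$$
Since $\|wf_i\|_s\le1$, the ratio $(1+\|g-wf_i\|_s^2)/(1+\|g\|_s^2)$ lies in $[1/3,3]$. Hence
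$$T_i(g-wf_i)\le3b_i-\frac{\rho\nu_i}{3},\qquad b_i=\operatorname*{avg}_s\frac{|c_s(g)_i|}{1+\|g\|_s^2}.$$
Every kept candidate with $\nu_i\ge\tau$ thus has $b_i\ge\rho\tau/18$. By (R1), $\|b\|_2\le1/2$, so there are at most $81/(\rho\tau)^2$ such candidates. □
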